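\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\bar a}
\newcommand{\bg}{\bar\gamma}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE Covariance asymptotics and memory parameters of transformations of long-memory linear processes}

\bigskip\textbf{Abstract}
\end{center}

Let $X_n$ be a linear process with finite variance, autocovariance $\gamma$ and coefficients $j^{-\beta}L(j)$, $1/2<\beta<1$. Sang and Sang (2017) showed, under a fourth moment and a smoothness condition, that the power rank $k$ of $K$ decides whether $K(X_n)$ has long memory. We determine when this rule holds for measurable $K$ of polynomial growth. We assume the matching moment of the innovations, and mild regularity of either $L$ or the innovation law. FARIMA processes with discrete innovations are included. For each $k\ge2$ we give a necessary and sufficient tail condition for all such transformations of rank $k$ to have covariances asymptotic to $K_\infty^{(k)}(0)^2\gamma(h)^k/k!$. If $L$ has a positive limit, the rank rule holds for all bounded $K$ if and only if the innovations have a finite moment of order $2/\beta$. For balanced regularly varying tails of index $\alpha\in(2,2/\beta)$, every transformation of finite rank and growth order below $\alpha/2$ has long memory, and we find its covariances asymptotically. In the FARIMA case with Pareto-type tails of such an index, a bounded or Lipschitz $K$ of finite rank $k$ has memory parameter $\max\{1/2-k(1/2-d),\,1-\alpha(1-d)/2\}$.\\

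\noindent Key words and phrases: autocovariance, heavy tail, Hoeffding decomposition, linear process, long memory, power rank\\

\noindent\textit{MSC 2010 subject classification}: 62M10, 60G10

\section{Introduction}

Consider the linear process
\begin{equation}\label{lp}
X_n=\sum_{j=0}^\infty a_j\eps_{n-j},\qquad a_j=j^{-\beta}L(j)\ \text{ for large } j,\qquad \tfrac12<\beta<1.
\end{equation}
Here $\eps$ and $\eps_i$, $i\in\mathbb Z$, are i.i.d.\ with mean zero and variance one, and $L>0$ is slowly varying. The autocovariance $\gamma(h)$ of $X_n$ is asymptotic to a positive multiple of $ha_h^2$. The main example is the FARIMA process with $0<d<1/2$. Its coefficients are those of $(1-z)^{-d}$ times a real rational function with no pole in the closed unit disc and no zero at $1$. After a change of signs if necessary, it has the form (\ref{lp}) with $\beta=1-d$.

For a transformation $K$ put $\gamma_K(h)=\mathrm{Cov}(K(X_0),K(X_h))$. We say that $K(X_n)$ has short memory if $\sum_h|\gamma_K(h)|<\infty$, and long memory otherwise. We call it LM$(\tilde d)$ if a version $f_K$ of its spectral density is bounded outside each neighbourhood of zero and $|\lambda|^{2\tilde d}f_K(\lambda)$ has a finite positive limit as $\lambda\to0$.

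For Gaussian $X_n$, the Hermite expansion shows that $\gamma_K(h)$ is asymptotic to a multiple of $\gamma(h)^k$, where $k$ is the Hermite rank. Dittmann and Granger (2002) derived memory parameters in this way. Sang and Sang (2017) treated non-Gaussian innovations by means of the expansion of Ho and Hsing (1997), with $k$ the power rank. They assume $\E\eps^4<\infty$ and a smoothness condition of Wu (2006) on the conditional expectations of $K$. Their Theorem 2.1 gives long memory if $k(2\beta-1)<1$ and short memory if $k(2\beta-1)>1$. For FARIMA processes, their Theorem 2.2 gives the memory parameter $\max\{1/2-k(1/2-d),0\}$ when $(k-1)(1-2d)<1$ and $k(1-2d)\ne1$. For larger $k$ their error bounds no longer identify the order of $\gamma_K(h)$.

Covariances of polynomial functionals can be computed directly; see, e.g., Bai and Taqqu (2014). For other $K$, most of the literature concerns partial sums. The work closest to ours is Surgailis (2004). For innovations with tail index $\alpha\in(2,2/\beta)$ and bounded $K$ of rank $2$ or $3$, he found $\alpha\beta$-stable limits in part of the parameter range. The exponent $2/\beta$ and the idea of isolating the effect of one large innovation come from that work. Recent limit theorems with heavy tails are given by Liu, Xiong and Xu (2023), Xiong, Xu and Yu (2025) and Scheffel, Oesting and Stupfler (2025). Such theorems determine neither the covariances nor the spectral density; see Remark \ref{rem2}.

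In this paper $K$ is measurable with polynomial growth, and Condition \ref{cond} below is in force. We find the exact tail condition for the Gaussian covariance formula at every rank, and the exact moment condition for the rank rule. For heavier, regularly varying tails we find the term that replaces the Gaussian one. The main tool is an expansion of $\gamma_K(h)$ along the decomposition of Hoeffding (1948). Its remainder is $\mathcal O(\gamma(h)^R)$ for any chosen $R$, and the moment it requires does not grow with $R$.

We write $u\lesssim v$ if $u\le Cv$ for a constant $C$, and $u\asymp v$ if $u\lesssim v\lesssim u$. The $L^2$ norm is $\|\cdot\|$, and $\varphi$ is the characteristic function of $\eps$. Put $\ba_j=\sup_{i\ge j}|a_i|$ and $\bg(h)=\sum_i\ba_i\ba_{i+h}$, so that $\ba_j\sim a_j$ and $\bg(h)\sim\gamma(h)$. Karamata's theorem and Potter's bounds (Bingham, Goldie and Teugels, 1987) are used throughout.

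Section 2 contains the necessary and sufficient conditions. Section 3 treats regularly varying tails, and Section 4 treats option payoffs. All proofs are in Section 5.

\section{Transformations of long-memory processes}

Fix $s\ge0$ and put $\sigma=\max(1,s)$. Let $\KK_s$ be the class of measurable real functions with $|K(x)|\lesssim(1+|x|)^s$.

\begin{condition}\label{cond}
$\E|\eps|^{2\sigma}<\infty$, and at least one of the following holds:

{\rm(a)} $L(j+1)/L(j)=1+o(1/j)$;

{\rm(b)} $|\varphi(t)|=\mathcal O(|t|^{-c})$ as $|t|\to\infty$, for some $c>0$.
\end{condition}

FARIMA coefficients satisfy $a_j=cj^{d-1}(1+c'/j+\mathcal O(j^{-2}))$, and hence (a). So for a FARIMA process and $s\le1$ the condition asks only for a finite variance.

For $K\in\KK_s$ let $K_\infty(t)=\E K(t+X_0)$ and $J_r=K_\infty^{(r)}(0)$. By Lemma \ref{uni}, $K_\infty$ extends to an entire function. The next notion is due to Ho and Hsing (1997).

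\begin{definition}
The power rank of $K$ is the least $k\ge1$ with $J_k\ne0$. It is infinite if there is no such $k$.
\end{definition}

Large innovations enter through $w(t)=|t|^sI(|t|>1)$. Define
\[
\tau(h)=\sum_{i\ge0}\E[w(\ba_i\eps)w(\ba_{i+h}\eps)],\quad
\Lambda(x)=\sum_{i\ge0}w(\ba_ix),\quad N(x)=\#\{i:\ba_i|x|>1\}.
\]
The sequence $\tau$ is finite and nonincreasing, and
\begin{equation}\label{lam}
\E\Lambda(\eps)^2=\tau(0)+2\sum_{h\ge1}\tau(h).
\end{equation}
The function $N$ is regularly varying with index $1/\beta$. For large $|x|$, Karamata's theorem gives $\Lambda(x)\asymp N(x)$ if $s\beta<1$, and $\Lambda(x)\asymp|x|^s$ if $s\beta>1$.

\begin{theorem}\label{thm1}
Assume Condition \ref{cond}.

{\rm(i)} If $K\in\KK_s$ has rank $1$, then $\gamma_K(h)\sim J_1^2\gamma(h)$. If it has infinite rank, then $\gamma_K(h)=\mathcal O(h^{-M})$ for every $M$.

{\rm(ii)} Let $2\le k<\infty$. The relation
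\begin{equation}\label{gauss}
\gamma_K(h)\sim\frac{J_k^2}{k!}\,\gamma(h)^k,\qquad h\to\infty,
\end{equation}
holds for every $K\in\KK_s$ of rank $k$ if and only if $\tau(h)=o(\gamma(h)^k)$.
\end{theorem}

By (\ref{sum}) below, a sufficient condition for (\ref{gauss}) is $\E|\eps|^q<\infty$ for some $q\ge2\sigma$ with $q\beta>k(2\beta-1)+\max(1,s\beta)$. For $q=4$ and $s=2$ this reads $(k-1)(2\beta-1)<1$, which is the restriction in Theorem 2.2 of Sang and Sang (2017). If all moments are finite, (\ref{gauss}) holds at every finite rank.

\begin{theorem}\label{thm2}
Assume Condition \ref{cond} and let $1\le k<\infty$.

{\rm(i)} If $\sum_h|\gamma(h)|^k=\infty$, then $K(X_n)$ has long memory for every $K\in\KK_s$ of rank $k$.

{\rm(ii)} Let $\sum_h|\gamma(h)|^k<\infty$. Then $K(X_n)$ has short memory for every $K\in\KK_s$ of rank $k$ if and only if $\E\Lambda(\eps)^2<\infty$.

{\rm(iii)} If $s\beta<1$ and $\limsup_{h\to\infty}h^2\PP(a_h|\eps|>1)=\infty$, then $K(X_n)$ has long memory for every $K\in\KK_s$ of finite rank.
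\end{theorem}

The critical case $k(2\beta-1)=1$ is included, whether or not $L$ converges. When $L$ converges, the conditions become explicit.

\begin{corollary}\label{cor}
Assume Condition \ref{cond}, $s\beta<1$ and $L(j)\to c\in(0,\infty)$.

{\rm(i)} The rule ``$K(X_n)$ has long memory exactly when $k(2\beta-1)\le1$'' holds for all $K\in\KK_s$ if and only if $\E|\eps|^{2/\beta}<\infty$.

{\rm(ii)} Let $2\le k<\infty$. Relation (\ref{gauss}) holds for all bounded $K$ of rank $k$ if and only if $\PP(|\eps|>x)=o(x^{-(1+k(2\beta-1))/\beta})$.
\end{corollary}

Note that $2/\beta<4$. We turn to the frequency domain. A FARIMA process has $\gamma(h)=c_\gamma h^{2d-1}(1+\mathcal O(1/h))$ with $c_\gamma>0$.

\begin{theorem}\label{thm3}
Let $X_n$ be a FARIMA process with $0<d<1/2$, $\E|\eps|^{2\sigma}<\infty$ and $\E\Lambda(\eps)^2<\infty$. Let $K\in\KK_s$ have finite rank $k$, and put $\rho=k(1-2d)$ and $A=J_k^2c_\gamma^k/k!$. If $\rho<1$, then $K(X_n)$ is LM$((1-\rho)/2)$ and
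\begin{equation}\label{spec}
f_K(\lambda)\sim\frac A\pi\,\Gamma(1-\rho)\sin\frac{\pi\rho}2\,|\lambda|^{\rho-1},\qquad\lambda\to0.
\end{equation}
If $\rho=1$, then $f_K(\lambda)\sim(A/\pi)\log(1/|\lambda|)$. If $\rho>1$, then $K(X_n)$ is LM$(0)$.
\end{theorem}

\begin{remark}
Our hypotheses do not contain those of Sang and Sang (2017). Their smoothness condition admits some $K$ of exponential growth, and it admits smooth $K$ when neither {\rm(a)} nor {\rm(b)} holds. We do not treat these cases. On the other hand, their condition excludes indicators and option payoffs when $\eps$ takes finitely many values, and these are covered here under {\rm(a)}.
\end{remark}

\section{Transformations of heavy-tailed processes}

When the tail condition of Theorem \ref{thm1} fails, a second term appears. For $u>0$ put $g_\pm(u)=K_\infty(\pm u^{-\beta})-K_\infty(0)$.

\begin{theorem}\label{thm4}
Assume Condition \ref{cond} and $s\beta<1$. Let $\PP(|\eps|>x)$ be regularly varying with index $-\alpha$, where $\alpha>2\sigma$, and let $\PP(\pm\eps>x)/\PP(|\eps|>x)\to p_\pm$. Let $K\in\KK_s$ have rank $2\le k<\infty$. If $k\beta\le\alpha\beta-1$, then (\ref{gauss}) holds. Otherwise
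\[
\gamma_K(h)=\Big(\frac{J_k^2}{k!}+o(1)\Big)\gamma(h)^k+(D_K+o(1))\,h\,\PP(a_h|\eps|>1),
\]
where
\[
D_K=\frac{\alpha\beta}2\sum_\pm p_\pm\int_0^\infty\!\!\int_0^\infty g_\pm(u)g_\pm(v)|u-v|^{\alpha\beta-2}\,du\,dv .
\]
If $\alpha\beta<2$, then $D_K>0$.
\end{theorem}

The positivity of $D_K$ needs no further assumption on $K$. It leads to a lower bound on the memory parameter that does not depend on the rank.

\begin{theorem}\label{thm5}
Let $X_n$ be a FARIMA process with $0<d<1/2$. Suppose that $x^\alpha\PP(\pm\eps>x)\to c_\pm$, where $0<c_++c_-<\infty$ and $2<\alpha<2/(1-d)$. Let $K$ be measurable, of finite rank $k$, with
\begin{equation}\label{incr}
|K(x+y)-K(x)|\lesssim1+|y|,\qquad x,y\in\mathbb R.
\end{equation}
Then $K(X_n)$ is LM$(\tilde d)$ with
\[
\tilde d=\max\Big\{\frac12-k\Big(\frac12-d\Big),\ 1-\frac{\alpha(1-d)}2\Big\}>0 .
\]
\end{theorem}

Every bounded or Lipschitz function satisfies (\ref{incr}). For example, take $d=0.4$ and standardized Student $t(3)$ innovations. Then every bounded $K$ of finite rank $k\ge4$ has $\tilde d=0.1$.

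\begin{remark}\label{rem2}
When the tail term dominates in Theorem \ref{thm5}, the partial sums of $K(X_n)$ have standard deviation of order $n^{(3-\alpha\beta)/2}$. This exceeds the normalization $n^{1/(\alpha\beta)}$ in the stable limit theorem of Surgailis (2004). So the memory parameter cannot be read off from that normalization in the usual way.
\end{remark}

\section{Application to option processes}

Let $X_n$ be a FARIMA process with $0<d<1/2$, viewed as a centred price. The density $p$ of $X_0$ is positive everywhere. Indeed, Lemma \ref{uni}, applied to an indicator, shows that the sums over even and over odd $j$ in (\ref{lp}) have analytic distribution functions. Their densities are therefore positive almost everywhere, and $p$ is their convolution.

The call payoff $(x-C)^+$ has $J_1=\PP(X_0>C)>0$. By Theorem \ref{thm1},
\[
\gamma_K(h)\sim\PP(X_0>C)^2\,\gamma(h)
\]
for every strike $C$ and every innovation law with finite variance. A remote strike makes the constant small but leaves the exponent unchanged.

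The straddle $|x-C|$ has $J_1=2\PP(X_0>C)-1$ and $J_2=2p(C)>0$. Its rank is therefore $2$ when $C$ is the median. Take this strike and $d=0.2$. If $\E|\eps|^{2.5}<\infty$, the straddle is LM$(0)$ by Theorem \ref{thm3}. With Pareto-type tails of index $2.2$, it is LM$(0.12)$ by Theorem \ref{thm5}.

\section{Proofs}

We subtract a constant from $K$ so that $J_0=0$. Put $\kappa=k(2\beta-1)$ and $\eta=\beta-1/2$. Primes denote independent copies. For a finite set $B=\{j_1<\dots<j_r\}$ of nonnegative integers let
\[
F_B(t)=\E K\Big(t+\sum_{j\notin B}a_j\eps_j\Big),\qquad
H_B(x_1,\dots,x_r)=\prod_{l=1}^r(I-E_l)\,F_B\Big(\sum_{l=1}^ra_{j_l}x_l\Big),
\]
where $E_l$ integrates $x_l$ against the law of $\eps$. For $B=\{i\}$ we write $F_i$ and $H_i$; thus $H_i(x)=F_i(a_ix)$. Norms and inner products of kernels refer to i.i.d.\ arguments distributed as $\eps$. Put
\[
\widetilde H_B(x)=H_B(x)-J_r\prod_{l=1}^ra_{j_l}x_l,\qquad
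\Gamma_r(h)=\sum_{|B|=r}\langle H_B,H_{B+h}\rangle .
\]
The variable $H_B(\eps_{n-j_1},\dots,\eps_{n-j_r})$ is the Hoeffding projection of $K(X_n)$ for the set of times $n-B$. Projections for different sets of times are orthogonal. Hence $\Gamma_r$ is the autocovariance of the part of $K(X_n)$ of order $r$. Constants below may depend on $|B|$, but not otherwise on $B$.

\subsection{An expansion of the covariance}

\begin{lemma}\label{smooth}
Let $Z=\sum_ic_i\eps_i$ with $c_i$ in $\mathbb R$ or $\mathbb R^2$ and $\sum|c_i|^2\le C_0$. Suppose that the indices split into two groups, and that in each group
\[
\prod_i|\varphi(\langle u,c_i\rangle)|\le C_0(1+|u|)^{-M-4},
\]
even after any two factors are deleted. Then $Z$ has a $C^M$ density $p$, and $\int(1+|z|)^{2\sigma}|\partial p(z)|\,dz\le C$ for every derivative $\partial$ of order at most $M$. The constant depends only on $C_0$, $M$, $\sigma$ and the law of $\eps$.
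\end{lemma}

\pf{Proof.}
Let $Z_1,Z_2$ be the sums over the two groups. Since $|\varphi'(t)|\le|t|$ and $|\varphi''|\le1$, the characteristic function of $Z_l$ and its derivatives of order at most two are $\mathcal O((1+|u|)^{-M-2})$. By Fourier inversion and Plancherel's theorem, $Z_l$ has a $C^M$ density $p_l$, and $(1+|z|^2)\partial p_l$ is bounded in $L^2(dz)$. By the Cauchy--Schwarz inequality, $\int|\partial p_l|\le C$.

To insert the weight, let $\omega(z)=(1+|z|^2)^\sigma$ and $\chi(y,z)=\omega(z)/(\omega(y)+\omega(z))$. Since $\chi(y,z)+\chi(z,y)=1$,
\[
p(x)=\int\chi(x-z,z)\,[p_1(x-z)p_2(z)+p_2(x-z)p_1(z)]\,dz .
\]
We have $|\partial_y\chi|\lesssim\chi$ for derivatives of each order, and $\omega(y+z)\chi(y,z)\lesssim\omega(z)$. Differentiation in $x$ gives $\int\omega|\partial p|\lesssim\E\omega(Z_1)+\E\omega(Z_2)$. This is bounded by Rosenthal's inequality.
\qed

Fix $t_0>0$ with $|\varphi(t)|\le e^{-t^2/4}$ for $|t|\le t_0$. The product bound in the lemma holds for every $M$ if, in each group and for some $c>0$,
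\begin{equation}\label{Q}
Q(u):=\sum_i\langle u,c_i\rangle^2I(|\langle u,c_i\rangle|\le t_0)\gtrsim|u|^c\quad\text{for large }|u|.
\end{equation}

\begin{lemma}\label{uni}
Assume only (\ref{lp}) and $\E|\eps|^{2\sigma}<\infty$. For $K\in\KK_s$, the function $F_B$ is smooth and $|F_B^{(l)}(t)|\lesssim(1+|t|)^s$ for each $l\ge0$. The function $K_\infty=F_\emptyset$ extends to an entire function.
\end{lemma}

\pf{Proof.}
Let $n$ be the least integer with $\ba_n|u|\le t_0$. The even indices in $[n,2n]\setminus B$ give $Q(u)\gtrsim n\gtrsim|u|$, and so do the odd ones. Thus Lemma \ref{smooth} applies to the density $p_B$ of $\sum_{j\notin B}a_j\eps_j$. The first claim follows from
\begin{equation}\label{der}
F_B^{(l)}(t)=(-1)^l\int K(t+x)p_B^{(l)}(x)\,dx .
\end{equation}

For large $R$ and $0\le i<R$, let $Z_i=\sum_{l\ge1}a_{lR+i}\eps_{lR+i}$. Fix a small $\delta>0$. By Potter's bounds, the coefficients of $Z_i/\ba_R$ lie between $C^{-1}l^{-\beta-\delta}$ and $Cl^{-\beta+\delta}$. The indices $l\ge C'|u|^{1/(\beta-\delta)}$ of either parity give (\ref{Q}) with $c=(1-4\delta)/(\beta-\delta)$, uniformly in $i$ and $R$. So the density $p_i$ of $Z_i$ satisfies $\int(1+|x|)^s|p_i'|\le C/\ba_R$. Placing one derivative on each $p_i$ gives
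\[
|K_\infty^{(R)}(t)|\lesssim(C/\ba_R)^R(1+|t|)^s .
\]
Since $R\ba_R\to\infty$, the Taylor series converges to $K_\infty$ everywhere.
\qed

We shall use the following elementary bound. If $|f(x)|$ and $|f'(x)|$ are at most $(1+|x|)^s$ and $|a|\le\ba_0$, then
\begin{equation}\label{diff}
|f(x+ay)-f(x+ay')|\lesssim|a|(1+|y|+|y'|)^\sigma(1+|x|)^s .
\end{equation}
It follows from the bound on $f'$ when $|a|(1+|y|+|y'|)\le1$, and from the bound on $f$ otherwise. Iterating it gives $\|H_B\|\lesssim\prod_{j\in B}\ba_j$.

\begin{lemma}\label{exp}
For $K\in\KK_s$ and every $R\ge1$,
\[
\gamma_K(h)=\sum_{r=1}^{R-1}\Gamma_r(h)+\mathcal O(\bg(h)^R).
\]
\end{lemma}

\pf{Proof.}
Let $\mu$ be the law of $(0,\sum_{j<h}a_j\eps_j)$. Let $\mu_i$ be the law of $(a_i\eps,a_{i+h}\eps')$, and let $\mu_i+\Delta_i$ be the law of $(a_i\eps,a_{i+h}\eps)$. The law of $(X_0,X_h)$ is the convolution of $\mu$ and all the $\mu_i+\Delta_i$, $i\ge0$.

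Since $|\widehat\Delta_i(u,v)|\le|uva_ia_{i+h}|$, the product of the Fourier transforms expands absolutely over finite sets of indices. Group the sets with at least $R$ elements according to their $R$ largest elements. In the sense of Fourier transforms, the law of $(X_0,X_h)$ then equals
\begin{equation}\label{meas}
\sum_{|B|\le R}\Delta_B*m_B,\qquad
m_B=\mu*\Big(\mathop{*}_{i<i_B}(\mu_i+\Delta_i)\Big)*\Big(\mathop{*}_{i\ge i_B,\,i\notin B}\mu_i\Big).
\end{equation}
Here $\Delta_B$ is the convolution of the $\Delta_i$, $i\in B$. Also $i_B=\min B$ if $|B|=R$, and $i_B=0$ otherwise.

The measure $m_B$ is the law of a series as in Lemma \ref{smooth}. Its coefficient vectors are $(0,a_j)$ for $j<h$; $(a_i,a_{i+h})$ for $i<i_B$; and both $(a_i,0)$ and $(0,a_{i+h})$ for $i\ge i_B$, $i\notin B$. Split the vectors $(0,a_j)$ by the parity of $j$, and the others by the parity of $i$. We claim that Lemma \ref{smooth} applies with $M=2R$, uniformly in $B$ and large $h$.

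Suppose (b) holds, and take a sufficiently large fixed set of indices with nonzero coefficients. Let $c>0$ be small. If $|v|\ge c|u|$, the vectors $(0,a_j)$ from this set give the required decay. Otherwise the vectors with first coordinate $a_i$ do.

Suppose (a) holds. Then $r_i=a_{i+h}/a_i$ satisfies
\begin{equation}\label{ratio}
\log r_i=-(\beta+o(1))\log(1+h/i),\qquad i\to\infty,
\end{equation}
uniformly in $h\ge1$. Let $U=|u|+|v|$ be large, and put $V(n)=|u+v|+|v|\min(1,h/n)$. Let $n$ be the least positive integer with $\ba_nV(n)\le t_0$. Since $U\le2nV(n)$, we have $n\ge U^{1/2}$. Minimality gives $\ba_nV(n)\asymp1$. By (\ref{ratio}), the numbers $z_i=ua_i+va_{i+h}$ satisfy $|z_i|\le t_0$ for $i\ge n$. We show that $Q(u,v)\gtrsim n$ in each group.

\emph{Case 1: $i_B\le10n$.} Let $n'\ge10n$ be minimal with $U\ba_{n'}\le t_0$. Then $U\ba_{n'}\asymp1$. For all but $10n+2R$ of the indices $j\in(n',6n']$, both $(a_j,0)$ and $(0,a_j)$ are present. Each such pair contributes $\gtrsim1$ to $Q$.

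\emph{Case 2: $i_B>10n$ and $h>2n$.} Now $V(n)\asymp U$. For $n\le i\le2n$, both $(a_i,a_{i+h})$ and $(0,a_i)$ are present, and $|va_i|\le t_0$. They contribute $z_i^2+v^2a_i^2\gtrsim U^2a_i^2\gtrsim1$.

\emph{Case 3: $i_B>10n$ and $h\le2n$.} Let $n\le i\le2n$ and $i'=i+8n$. We have $\log(1+h/i)\ge h/(3n)$ and $\log(1+h/i')\le h/(9n)$. So (\ref{ratio}) gives $r_{i'}-r_i\gtrsim h/n$. Since $z_i/a_i=u+v+v(r_i-1)$, it follows that $V(n)\lesssim|z_i/a_i|+|z_{i'}/a_{i'}|$. Hence $z_i^2+z_{i'}^2\gtrsim1$.

This proves (\ref{Q}), and with it the claim. Now let $f$ be measurable with $|f(x,y)|\le(1+|x|)^s(1+|y|)^s$. By the claim, $\int f(x+x',y+y')\,m_B(dx',dy')$ and its derivatives of order at most $2R$ obey the same bound, up to a constant. For any function $g$,
\begin{align*}
\int g\,d\Delta_i=\tfrac12\E[&g(a_i\eps,a_{i+h}\eps)-g(a_i\eps,a_{i+h}\eps')\\
&-g(a_i\eps',a_{i+h}\eps)+g(a_i\eps',a_{i+h}\eps')].
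\end{align*}
Apply (\ref{diff}) in both variables, once for each $i\in B$. As $\E|\eps|^{2\sigma}<\infty$, we get
\[
\Big|\int f\,d(\Delta_B*m_B)\Big|\lesssim\prod_{i\in B}\ba_i\ba_{i+h}.
\]
Thus (\ref{meas}) converges in weighted total variation, and we may integrate $K(x)K(y)$ term by term. The empty set contributes $J_0^2=0$. A set with $0<|B|<R$ contributes $\langle H_B,H_{B+h}\rangle$. The sets with $|B|=R$ together contribute $\mathcal O(\bg(h)^R)$.
\qed

\begin{lemma}\label{ker}
Let $K\in\KK_s$ have finite rank $k$, and let $\E|\eps|^q<\infty$ with $q\ge2\sigma$. Let $|B|=r\ge1$ and $b=\ba_{\min B}$. Then
\begin{equation}\label{flat}
|F_B^{(l)}(t)|\lesssim(b+|t|)^{\min(k-l,q)},\qquad 0\le l<k,\ |t|\le1 .
\end{equation}
For $m=\max(k-r+1,2)$ and $\sigma\le\theta\le q$,
\begin{equation}\label{kb}
|\widetilde H_B(x)|\lesssim b^{\min(m,\theta)-1}\prod_{l=1}^r\ba_{j_l}(1+|x_l|)^\theta .
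\end{equation}
Moreover, $\|\widetilde H_B\|=o(\prod_{j\in B}\ba_j)$, uniformly as $\min B\to\infty$.
\end{lemma}

\pf{Proof.}
Write $F=F_B$ and $S=\sum_{j\in B}a_j\eps_j$. Then $\E F^{(l)}(S)=J_l$. Suppose that $|F^{(l+1)}(t)|\lesssim(b+|t|)^{c-1}$ on $[-1,1]$, where $1\le c\le q$. With Lemma \ref{uni} this gives
\[
|F^{(l)}(t)-F^{(l)}(0)|\lesssim(b+|t|)^c+|t|^q,\qquad t\in\mathbb R.
\]
Putting $t=S$ and taking expectations gives $|J_l-F^{(l)}(0)|\lesssim b^c$. Hence $|F^{(l)}(t)-J_l|\lesssim(b+|t|)^c$ on $[-1,1]$. The value $c=1$ is always allowed, and downward induction from $l=k-1$ gives (\ref{flat}). In particular,
\begin{equation}\label{fr}
|F^{(r)}(t)-J_r|\lesssim(b+|t|)^{\min(m-1,q)},\qquad|t|\le1 .
\end{equation}

We have $\widetilde H_B(x)=\E Y$, where
\begin{equation}\label{box}
Y=\int_{a_{j_1}\eps_1'}^{a_{j_1}x_1}\!\!\cdots\int_{a_{j_r}\eps_r'}^{a_{j_r}x_r}
[F^{(r)}(t_1+\dots+t_r)-J_r]\,dt_r\cdots dt_1 .
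\end{equation}
Put $\zeta_l=1+|x_l|+|\eps_l'|$, $\zeta=\sum_l\zeta_l$ and $P=\prod_l\ba_{j_l}\zeta_l$. If $b\zeta\le1$, then (\ref{fr}) gives $|Y|\lesssim P(b\zeta)^{\min(m-1,q)}$.

If $b\zeta>1$, then $|Y|\lesssim P(b\zeta)^{\sigma-1}$. To see this, let $M=\max_l\ba_{j_l}\zeta_l$. For $M\le1$ the integrand is bounded. For $M>1$, integrate explicitly in a variable attaining the maximum, and bound $F^{(r-1)}$ by Lemma \ref{uni}. This gives $|Y|\lesssim P+PM^{s-1}$, and $M\le b\zeta$.

In both cases $|Y|\lesssim Pb^{\min(m,\theta)-1}\zeta^{\theta-1}$. Since $\zeta\lesssim\prod_l\zeta_l$, this proves (\ref{kb}). Both cases also give $|Y|\lesssim\min(1,b\zeta)\prod_l\ba_{j_l}\zeta_l^\sigma$. The last claim follows by dominated convergence.
\qed

For $r\ge2$, removing the diagonal terms from $\gamma(h)^r$ gives
\begin{equation}\label{U}
\sum_{|B|=r}\prod_{i\in B}a_ia_{i+h}=\gamma(h)^r/r!+\mathcal O(\ba_h^2\,\bg(h)^{r-2}).
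\end{equation}
For fixed $M$, the sets with $\min B\le M$ contribute $\mathcal O(\ba_h\bg(h)^{k-1})=o(\gamma(h)^k)$ to $\Gamma_k(h)$. The last claim of Lemma \ref{ker} therefore gives, for every finite rank $k\ge1$,
\begin{equation}\label{Gk}
\Gamma_k(h)\sim J_k^2\gamma(h)^k/k! .
\end{equation}

For $q\ge2\sigma$ put $\theta_0=\max\{s,\min(1/\beta,q/2)\}$, so that $\sigma\le\theta_0\le q/2$. Split the following sum at $i=h$. For every $\delta>0$ we obtain
\begin{equation}\label{sum}
\sum_i\ba_i^{\theta_0}\ba_{i+h}^{q-\theta_0}=\mathcal O(h^{-q\beta+\max(1,s\beta)+\delta}).
\end{equation}
If $\E|\eps|^q<\infty$, then $\tau(h)$ obeys the same bound, because $w(t)\le|t|^c$ for $c\ge s$.

Let $\psi_\theta(t)=t^\theta$ for $0\le t\le1$, and $\psi_\theta(t)=t^s$ for $t>1$. This function is nondecreasing, and $\psi_\theta(2t)\lesssim\psi_\theta(t)$.

\begin{lemma}\label{red}
Let $\tau(h)=\mathcal O(h^{-\nu})$ with $\nu\ge0$. For each $\delta>0$ there is $q\ge2\sigma$ with $\E|\eps|^q<\infty$ and $q\beta>\nu+\max(1,s\beta)-\delta$. If $K\in\KK_s$ has rank $2\le k<\infty$, then
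\begin{equation}\label{reduce}
\gamma_K(h)=(J_k^2/k!+o(1))\gamma(h)^k+\Gamma_1(h)+\mathcal O(h^{-\nu-\eta}).
\end{equation}
Also, for some $\theta\ge2$ with $\theta\beta\ge\min(k\beta,\nu+1/2)$,
\begin{equation}\label{H1}
|H_i(x)|+|K_\infty(a_ix)|\lesssim\psi_\theta(\ba_i(1+|x|)).
\end{equation}
\end{lemma}

\pf{Proof.}
Keeping only the terms $i\le h$ of $\tau(h)$ gives
\[
\tau(h)\ge\max\{h,(\ba_0/\ba_{2h})^s\}\,\PP(\ba_{2h}|\eps|>1).
\]
This proves the first claim. Take such a $q$ with $\delta$ small. Then (\ref{H1}) holds with $\theta=\min(k,q)$, by (\ref{flat}) and Lemma \ref{uni}.

Let $2\le r<k$, so that $H_B=\widetilde H_B$ and $m=k-r+1$. Apply (\ref{kb}) to $H_B$ with exponent $\theta_0$, and to $H_{B+h}$ with exponent $q-\theta_0$. Summing over the elements of $B$ other than $i=\min B$ gives
\[
|\Gamma_r(h)|\lesssim\bg(h)^{r-1}\sum_i\ba_i^{\min(m,\theta_0)}\ba_{i+h}^{\min(m,q-\theta_0)} .
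\]
Consider separately $m\le q-\theta_0$ and $m>q-\theta_0$. We obtain
\begin{equation}\label{mid}
|\Gamma_r(h)|\lesssim\ba_h^{k-r}\bg(h)^r+\bg(h)^{r-1}\sum_i\ba_i^{\theta_0}\ba_{i+h}^{q-\theta_0}.
\end{equation}
The first term is $o(\gamma(h)^k)$. The second is $\mathcal O(h^{-\nu-\eta})$ by (\ref{sum}), since $\bg$ has index $-2\eta$. Lemma \ref{exp} with $R=k+1$ and (\ref{Gk}) now give (\ref{reduce}).
\qed

By (\ref{H1}), $|\Gamma_1(h)|\lesssim T_\theta(h)$, where
\[
T_\theta(h)=\sum_i\E\big[\psi_\theta(\ba_i(1+|\eps|))\,\psi_\theta(\ba_{i+h}(1+|\eps|))\big].
\]

\begin{lemma}\label{T}
Let $\theta\beta>1$. Then $\sum_i\psi_\theta(\ba_i(1+|x|))\lesssim1+\Lambda(x)$. Let $v$ be a positive regularly varying sequence of index greater than $-\theta\beta$. Then
\[
T_\theta(h)\lesssim\ba_h^\theta+v(h)\max_{1\le j\le h}\tau(j)/v(j).
\]
If $\tau=o(v)$, then $T_\theta=o(v)$.
\end{lemma}

\pf{Proof.}
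Bounded values of $x$ contribute $\mathcal O(1)$ to the first sum and $\mathcal O(\ba_h^\theta)$ to $T_\theta(h)$. For large $|x|$ we may replace $1+|x|$ by $|x|$. Put $n=N(x)$, so that $\ba_n|x|\asymp1$. Then $\sum_{i\ge n}(\ba_i|x|)^\theta\lesssim n\le\Lambda(x)$, which proves the first claim.

Let $W_h(x)=\sum_iw(\ba_ix)w(\ba_{i+h}x)$, so that $\tau(h)=\E W_h(\eps)$. We bound
\[
\Sigma=\sum_i\psi_\theta(\ba_i|x|)\psi_\theta(\ba_{i+h}|x|).
\]
If $n\ge2h$, the terms with $i<n-h$ sum to $W_h(x)$. The other terms sum to $\mathcal O(n)$, and $n\le2W_h(x)$. If $n<2h$, choose $l$ with $2^{l+1}\le n<2^{l+2}$. By monotonicity $\Lambda(x)\le2W_{2^l}(x)$, so $\Sigma\lesssim(\ba_h/\ba_{2^l})^\theta W_{2^l}(x)$. Taking expectations and using that $\tau$ is nonincreasing, we get
\[
T_\theta(h)\lesssim\ba_h^\theta\Big(1+\sum_{2^l\le h}\tau(2^l)\,\ba_{2^l}^{-\theta}\Big).
\]
The sequence $v(j)\ba_j^{-\theta}$ has positive index. So its sum over dyadic $j\le h$ is of order $v(h)\ba_h^{-\theta}$, which tends to infinity. Both remaining claims follow.
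\qed

The last lemma supplies the transformations that show necessity.

\begin{lemma}\label{test}
For $2\le k<\infty$ there are $K_0,K_1\in\KK_s$, of ranks $k$ and $2k$, such that $G=(K_1)_\infty$ satisfies $G(0)=0$ and
\begin{equation}\label{low}
\sum_iG(a_ix)\gtrsim\Lambda(x),\qquad\sum_i\E[G(a_i\eps)G(a_{i+h}\eps)]\gtrsim\tau(h).
\end{equation}
If the kernels $H_i$ of $K_1$ satisfy (\ref{H1}) and $0<\theta'<\theta$, then
\begin{equation}\label{app}
H_i(x)-G(a_ix)=o\big(\psi_{\theta'}(\ba_i(1+|x|))\big)\quad\text{as }i+|x|\to\infty .
\end{equation}
\end{lemma}

\pf{Proof.}
Choose a compact neighbourhood of $0$ on which $\E e^{iuX_0}\ne0$. Suppose that a real function is the Fourier transform of a finite complex measure supported there. Dividing the measure by $\E e^{iuX_0}$ shows that the function equals $K_\infty$ for a bounded real $K$. For small $c>0$ this applies to $\sin^l(ct)$, $0\le l<2k$, and to
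\[
G_*(t)=\Big(1-\frac{\sin ct}{ct}\Big)^k\asymp\min(1,t^{2k}).
\]
Call the resulting transformations $K^{[l]}$ and $K_*$. Put $K_0=K^{[k]}$ and
\[
K_1(x)=(1+x^2)^{s/2}+\sum_{l<2k}c_lK^{[l]}(x)+c_*K_*(x).
\]
Choose the $c_l$ so that the sum of the first two terms has $J_0=\dots=J_{2k-1}=0$. This is a triangular system, and for $s=0$ the two terms cancel. For large $c_*$ we then have $G(t)\gtrsim\psi_{2k}(|t|)\ge w(t)$.

Fix $i_0$ such that $a_i\ge\ba_i/2$ for $i\ge i_0$. For these $i$ the inequalities (\ref{low}) hold term by term. Each term on the right with $i<i_0$ is at most a constant times the term $i=i_0$ on the left. This proves (\ref{low}).

Put $t=\ba_i(1+|x|)$ and fix $\delta\in(0,1)$. If $t\le\delta$, then (\ref{H1}) bounds the left side of (\ref{app}) by $C\delta^{\theta-\theta'}\psi_{\theta'}(t)$. If $t>\delta$ and $i$ is large, we use $|F_i(y)-G(y)|\lesssim\ba_i(1+|y|)^s$, which follows from (\ref{diff}).

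Finitely many $i$ remain. The ratio $K_1(y)/|y|^s$ has a limit as $|y|\to\infty$; for $s=0$ this is the Riemann--Lebesgue lemma. By dominated convergence, $F_i(y)/|y|^s$ and $G(y)/|y|^s$ have the same limit. This gives (\ref{app}) for fixed $i$ with $a_i\ne0$. If $a_i=0$, the left side vanishes.
\qed

The functions $K_0$ and $K_0\pm K_1$ have rank $k$ and the same $J_k$. Moreover,
\begin{equation}\label{par}
2\gamma_{K_1}=\gamma_{K_0+K_1}+\gamma_{K_0-K_1}-2\gamma_{K_0}.
\end{equation}

\subsection{Proofs of Theorems \ref{thm1}, \ref{thm2}, Corollary \ref{cor} and Theorem \ref{thm3}}

\pf{Proof of Theorem \ref{thm1}.}
(i) For rank one, use Lemma \ref{exp} with $R=2$ and (\ref{Gk}).

For infinite rank, Lemma \ref{uni} gives $K_\infty\equiv0$. So $\E F_B^{(l)}(t+S)=0$ for all $t$ and $l$, where $S=\sum_{j\in B}a_j\eps_j$. Let $M_l=\sup_t|F_B^{(l)}(t)|/(1+|t|)^s$ and $b=\ba_{\min B}$. The mean value theorem gives
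\[
M_l\le M_{l+1}\E[|S|(1+|S|)^s]\lesssim bM_{l+1}.
\]
By iteration, $M_l\lesssim b^M$ for all $l$ and $M$. Then (\ref{diff}) gives $\|H_B\|\lesssim b^M\prod_{j\in B}\ba_j$, so $\Gamma_r(h)=\mathcal O(\ba_h^M)$. Now apply Lemma \ref{exp} with $R$ large.

(ii) Suppose that $\tau=o(\gamma^k)$. Apply Lemma \ref{red} with $\nu=\kappa-\eta/2$. The last term of (\ref{reduce}) is $o(\gamma^k)$, and $\theta\beta>\kappa$. Lemma \ref{T} with $v=\bg^k$ gives $\Gamma_1=o(\gamma^k)$. This proves (\ref{gauss}).

Conversely, suppose that $\tau\ne o(\gamma^k)$. Then
\[
\nu_0:=\sup\{\nu\ge0:\tau(h)=\mathcal O(h^{-\nu})\}\le\kappa .
\]
If $\nu_0=\kappa$, let $v=\bg^k$. Otherwise let $v(h)=h^{-\nu_0-\delta}$ with $0<\delta<\min(\eta/4,\kappa-\nu_0)$. Put $\nu=\max(0,\nu_0-\eta/4)$. In both cases $\limsup\tau/v>0$ and $\gamma^k=\mathcal O(v)$. The index of $v$ is at least $-\min(\kappa,\nu+\eta/2)$.

Apply Lemma \ref{red} to $K_1$, which has rank $2k$. We get $\gamma_{K_1}=\Gamma_1+o(v)$. We can also choose $\theta'<\theta$ such that Lemma \ref{T} applies to $\theta'$ and $v$. There is a sequence $h\to\infty$ along which
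\[
\tau(h)/v(h)\gtrsim1+\max_{1\le j\le h}\tau(j)/v(j).
\]
Indeed, take record values if $\tau/v$ is unbounded, and values near the upper limit otherwise. Along this sequence, $T_{\theta'}(h)\lesssim\tau(h)$ and $\ba_h^{\theta'}=o(\tau(h))$.

By (\ref{H1}) and (\ref{app}), for each $\delta'>0$ and all large $h$,
\[
\Big|\Gamma_1(h)-\sum_i\E[G(a_i\eps)G(a_{i+h}\eps)]\Big|\le\delta'T_{\theta'}(h)+C_{\delta'}\ba_h^{\theta'} .
\]
The last term accounts for bounded values of $i+|\eps|$. By (\ref{low}), $\gamma_{K_1}(h)\gtrsim\tau(h)\gtrsim\gamma(h)^k$ along the sequence. If $K_0$ and $K_0\pm K_1$ all satisfied (\ref{gauss}), then (\ref{par}) would give $\gamma_{K_1}=o(\gamma^k)$. So one of them does not.
\qed

\pf{Proof of Theorem \ref{thm2}.}
(i) By orthogonality,
\[
\frac1n\mathrm{Var}\sum_{t=1}^nK(X_t)\ge\sum_{|h|<n}(1-|h|/n)\Gamma_k(|h|).
\]
The right side tends to infinity by (\ref{Gk}). Short memory would keep the left side bounded.

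For (ii) and (iii) we need a necessary condition. If $K$ has finite rank at least $2$ and $K(X_n)$ has short memory, then
\begin{equation}\label{nec}
\sup_\lambda\E\Big|\sum_{j\ge0}H_j(\eps)e^{ij\lambda}\Big|^2<\infty .
\end{equation}
To see this, project $\sum_{t=1}^ne^{it\lambda}K(X_t)$ on the centred functions of a single $\eps_u$, for $1\le u\le n/2$. This gives
\[
\sum_{1\le u\le n/2}\E\Big|\sum_{j=0}^{n-u}H_j(\eps)e^{ij\lambda}\Big|^2\le n\sum_{h\in\mathbb Z}|\gamma_K(h)| .
\]
By (\ref{H1}), $\sum_j|H_j(x)|<\infty$ for each $x$. Fatou's lemma gives (\ref{nec}).

(ii) Here $k\ge2$. Suppose that $\E\Lambda(\eps)^2<\infty$. By (\ref{lam}) and monotonicity, $\tau(h)=\mathcal O(1/h)$. Use (\ref{reduce}) with $\nu=1$. Its first and last terms are summable. By Lemma \ref{T},
\[
\sum_{h\ge0}|\Gamma_1(h)|\le\E\Big(\sum_i|H_i(\eps)|\Big)^2\lesssim1+\E\Lambda(\eps)^2 .
\]
So $K(X_n)$ has short memory.

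Suppose that $\E\Lambda(\eps)^2=\infty$. Use Lemma \ref{test} with $\theta=2$ and $1/\beta<\theta'<2$. By (\ref{low}), (\ref{app}) and Lemma \ref{T}, the kernels of $K_1$ satisfy $\sum_iH_i(x)\gtrsim\Lambda(x)$ for large $|x|$. Thus (\ref{nec}) fails at $\lambda=0$, and $K_1(X_n)$ has long memory. By (\ref{par}), one of $K_0$ and $K_0\pm K_1$ also gives long memory.

(iii) By (i) we may assume $k\ge2$. The functions $F_j$ converge locally uniformly to $K_\infty$. Since $s\beta<1<2\beta$, the bound (\ref{H1}) and Potter's bounds justify dominated convergence in
\[
\frac1h\sum_jH_j(y/a_h)e^{ij\xi/h}\longrightarrow\int_0^\infty K_\infty(yu^{-\beta})e^{i\xi u}\,du .
\]
The convergence is uniform for $y$ in compact subsets of $\mathbb R\setminus\{0\}$. As $J_k\ne0$, the integrable function $g_+$ is not almost everywhere zero. So for some $\xi$ and $\delta>0$, the limit is bounded away from zero for $1\le y\le1+\delta$.

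If $K(X_n)$ had short memory, (\ref{nec}) would give $\PP(1\le a_h\eps\le1+\delta)\lesssim h^{-2}$. Sum this along $h_0=h$, $h_{l+1}=\lfloor(1+\delta)h_l\rfloor$. Since $\beta<1$, the corresponding intervals cover $[1/a_h,\infty)$ for large $h$. Hence $\PP(a_h\eps>1)\lesssim h^{-2}$. The negative tail is treated in the same way with $g_-$. This contradicts the hypothesis.
\qed

\pf{Proof of Corollary \ref{cor}.}
Now $\gamma(h)^k\asymp h^{-\kappa}$ and $\Lambda(x)\asymp N(x)\asymp|x|^{1/\beta}$. Part (i) follows from Theorem \ref{thm2}, and from Theorem \ref{thm1}(i) for infinite rank. For $s=0$ we have $\tau(h)=\sum_{j\ge h}\PP(\ba_j|\eps|>1)$. By monotonicity, this is $o(h^{-\kappa})$ if and only if $\PP(\ba_h|\eps|>1)=o(h^{-1-\kappa})$. This gives (ii).
\qed

\pf{Proof of Theorem \ref{thm3}.}
First let $\rho\le1$, and choose $R>k$ with $R(1-2d)>1$. Put $U_{n,r}=\sum_{|B|=r}\prod_{j\in B}a_j\eps_{n-j}$, and let $\widetilde Y_{n,r}$ be the process of order $r$ with kernels $\widetilde H_B$. Write
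\[
K(X_n)=\sum_{r=k}^{R-1}J_rU_{n,r}+\sum_{r=1}^{R-1}\widetilde Y_{n,r}+Z_n .
\]
By orthogonality and Lemma \ref{exp}, $Z_n$ has summable covariances. We show that each $\widetilde Y_{n,r}$ does too.

Let $r=1$. If $\sigma\ge2$, then (\ref{kb}) gives $\|\widetilde H_i\|\lesssim\ba_i^2$, which suffices. If $\sigma<2$, it gives $|\widetilde H_i(x)|\lesssim\min(t^2,t^\sigma)$ with $t=\ba_i(1+|x|)$. As in Lemma \ref{T}, $\sum_i|\widetilde H_i(x)|\lesssim1+\Lambda(x)$. (For $s<1$ we also use $\sum_{i<N(x)}\ba_i|x|\lesssim N(x)\le\Lambda(x)$.) This sum is square integrable, which again suffices.

Let $r\ge2$. Lemma \ref{red} with $\nu=1$ gives a finite moment of order $q\ge2\sigma$ with $q\beta>2-\delta$. By (\ref{kb}) with $\theta=q/2$, the covariance of $\widetilde Y_{n,r}$ is at most a constant times
\[
\bg(h)^{r-1}\sum_i(\ba_i\ba_{i+h})^{\min(2,q/2)}\lesssim\bg(h)h^{-1+\delta}.
\]
This is summable for small $\delta$.

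Thus $K(X_n)-\sum_rJ_rU_{n,r}$ has a bounded spectral density. Let $f_U$ be the spectral density of $\sum_rJ_rU_{n,r}$. The Cauchy--Schwarz inequality for cross-spectra gives $|f_K^{1/2}-f_U^{1/2}|\le C$ almost everywhere. The processes $U_{n,r}$ are mutually uncorrelated. By (\ref{U}), the covariance of $U_{n,r}$ is $c_\gamma^rh^{-r(1-2d)}/r!$ plus a summable sequence. The assertions for $\rho\le1$ now follow from the classical formulas, valid as $\lambda\to0$,
\[
\sum_{h\ge1}\frac{\cos h\lambda}{h^\rho}\sim\Gamma(1-\rho)\sin\frac{\pi\rho}2\,|\lambda|^{\rho-1}\quad(0<\rho<1),\qquad
\sum_{h\ge1}\frac{\cos h\lambda}h\sim\log\frac1{|\lambda|}.
\]

Now let $\rho>1$. By Theorem \ref{thm2}, $f_K$ is continuous, and it remains to show that $f_K(0)>0$. Let $B=\{0,m,\dots,(k-1)m\}$. Project $\sum_{t=1}^nK(X_t)$ on the sets of times $u-B$, $1\le u\le n/2$, and let $n\to\infty$. This gives
\[
2\pi f_K(0)\ge\frac12\Big\|\sum_{i\ge0}H_{B+i}\Big\|^2 .
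\]
Put $P_m=\sum_i\prod_{j\in B}\ba_{i+j}$, so that $P_m\gtrsim m\ba_m^k$. Any fixed number of initial terms contributes $\mathcal O(\ba_m^{k-1})=o(P_m)$ as $m\to\infty$. By the last claim of Lemma \ref{ker}, $P_m^{-1}\sum_iH_{B+i}$ converges in $L^2$ to $J_kx_1\cdots x_k$. So the lower bound is positive for large $m$.
\qed

\subsection{Proofs of Theorems \ref{thm4} and \ref{thm5}}

\pf{Proof of Theorem \ref{thm4}.}
By (\ref{sum}), $\tau(h)=\mathcal O(h^{-\nu})$ for every $\nu<\alpha\beta-1$. If $k\beta\le\alpha\beta-1$, then $\kappa<\alpha\beta-1$ and Theorem \ref{thm1} applies.

Otherwise put $\pi_h=\PP(a_h|\eps|>1)$, and use Lemma \ref{red} with $\nu$ close to $\alpha\beta-1$. The last term of (\ref{reduce}) is $o(h\pi_h)$, and $\theta\beta>\alpha\beta-1$. It remains to evaluate $\Gamma_1(h)=\E\Phi_h(\eps)$, where $\Phi_h(x)=\sum_iH_i(x)H_{i+h}(x)$. As in the proof of Theorem \ref{thm2}(iii),
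\[
h^{-1}\Phi_h(y/a_h)\to\Phi(y):=\int_0^\infty K_\infty(yz^{-\beta})K_\infty(y(1+z)^{-\beta})\,dz ,
\]
locally uniformly in $y\ne0$.

Bounded values of $\eps$ contribute $\mathcal O(\ba_h^\theta)=o(h\pi_h)$ to $\Gamma_1(h)$. Let $|x|$ be large and put $y=a_hx$. If $|y|\le1$, then (\ref{H1}), Lemma \ref{T} and Potter's bounds give
\[
\sum_i|H_i(x)H_{i+h}(x)|\lesssim|y|^\theta N(x)\lesssim h|y|^{\theta+1/\beta-\delta}.
\]
If $|y|>1$, we use $\psi_\theta(t)\le t^\sigma$ and $1/2<\sigma\beta<1$. The same sum is then at most a constant times $|x|^{2\sigma}\sum_i(\ba_i\ba_{i+h})^\sigma\lesssim h|y|^{2\sigma}$.

The measures $\pi_h^{-1}\PP(a_h\eps\in dy)$ converge vaguely to $p_\pm\alpha|y|^{-\alpha-1}dy$ on the two half-lines. For small $\delta$ we have $2\sigma<\alpha<\theta+1/\beta-\delta$. By Karamata's theorem, the two bounds above make very small and very large $|y|$ uniformly negligible. Therefore
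\[
\frac{\Gamma_1(h)}{h\pi_h}\to\sum_\pm p_\pm\int_0^\infty\Phi(\pm y)\,\alpha y^{-\alpha-1}\,dy ,
\]
and the double integrals converge absolutely. The substitution $u=zy^{-1/\beta}$, $v=(1+z)y^{-1/\beta}$ turns the limit into $D_K$.

Finally, if $\alpha\beta<2$, then
\[
|u-v|^{\alpha\beta-2}=\frac1{\Gamma(1-\alpha\beta/2)}\int_0^\infty e^{-t(u-v)^2}t^{-\alpha\beta/2}\,dt .
\]
Gaussian kernels are strictly positive definite on $L^1$. Both $g_+$ and $g_-$ are integrable, and both are nonzero for large $u$ because $J_k\ne0$. Hence $D_K>0$.
\qed

\pf{Proof of Theorem \ref{thm5}.}
Take $s=1$ and put $\rho=\min(\kappa,\alpha\beta-1)\in(0,1)$. We have
\[
\tau(h)\le\bg(h)\,\E[\eps^2I(\ba_h|\eps|>1)]=\mathcal O(h^{1-\alpha\beta}).
\]
Theorems \ref{thm1} and \ref{thm4} give $\gamma_K(h)\sim Ah^{-\rho}$ for some $A>0$. To pass to the spectral density, we show that for each $r$
\begin{equation}\label{dG}
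|\Gamma_r(h+1)-\Gamma_r(h)|\lesssim h^{-1-\rho}.
\end{equation}

Fix $q\in(2,\alpha)$ close to $\alpha$. Let $|B|=r$, let $n=\min B$ be large, and put $b=\ba_n$. For $1\le\theta\le q$, put $c=\min(k-r+1,\theta)$ if $r<k$, and $c=1$ if $r\ge k$. We claim that
\begin{equation}\label{dH}
|H_{B+1}(x)-H_B(x)|\lesssim n^{-1}b^{c-1}\prod_l\ba_{j_l}(1+|x_l|)^\theta .
\end{equation}
For $l\ge1$ we may replace $K(t+x)$ by $K(t+x)-K(t)$ in (\ref{der}). By (\ref{incr}), the derivatives of $F_B$ of positive order are therefore bounded. With (\ref{flat}) and $B^*=B\cup(B+1)$, this gives, for all real $t$,
\[
|F_B^{(r)}(t)|\lesssim(b+|t|)^{c-1},\qquad|F_{B^*}^{(r+1)}(t)|\lesssim(b+|t|)^{\max(c-2,0)} .
\]

The elements of $B^*\setminus B$ and $B^*\setminus(B+1)$ can be paired at distance at most $r$, with one pair for each run of consecutive integers in $B$. Use the same innovation for both members of a pair. Then $F_B(t)=\E F_{B^*}(t+S)$ and $F_{B+1}(t)=\E F_{B^*}(t+\tilde S)$. Since $|a_{j+1}-a_j|\lesssim\ba_j/j$, we have
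\[
|S|+|\tilde S|\lesssim b\sum_{l\le r}|\eps_l|,\qquad|S-\tilde S|\lesssim n^{-1}b\sum_{l\le r}|\eps_l| .
\]
The mean value theorem gives $|F_{B+1}^{(r)}(t)-F_B^{(r)}(t)|\lesssim n^{-1}(b+|t|)^{c-1}$.

Now $H_B(x)$ is the expectation of the integral (\ref{box}) without the term $J_r$. Passing from $B$ to $B+1$ changes the integrand as just estimated. It also moves the $l$-th pair of endpoints by $\mathcal O(\ba_{j_l}\zeta_l/n)$. In the notation following (\ref{box}), the integral changes by $\mathcal O(n^{-1}P(b\zeta)^{c-1})$. Taking expectations proves (\ref{dH}).

We apply (\ref{dH}) in the identity
\[
\Gamma_r(h+1)-\Gamma_r(h)=\sum_{|B|=r}\langle H_B,H_{B+h+1}-H_{B+h}\rangle .
\]
For $r\ge k$, the choice $\theta=1$ gives the bound $h^{-1}\bg(h)^r$. For $2\le r<k$, the argument of Lemma \ref{red} gives $h^{-1}$ times the right side of (\ref{mid}). By (\ref{sum}), this is $\mathcal O(h^{-1-\rho})$ when $q$ is close to $\alpha$. For $r=1<k$, use (\ref{dH}) with the exponents $1$ and $\theta=\min(k,q)$. This gives the bound $h^{-1}T_\theta(h)$. Since $\theta\beta>\rho$, Lemma \ref{T} with $v(h)=h^{-\rho}$ completes the proof of (\ref{dG}).

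Choose $R$ with $R(1-2d)>1$ and put $c_h=\sum_{r<R}\Gamma_r(h)$. By Lemma \ref{exp}, $\gamma_K(h)-c_h$ is absolutely summable and $c_h\sim Ah^{-\rho}$. For $0<\lambda\le\pi$, summation by parts and (\ref{dG}) give
\[
\Big|\sum_{h>M/\lambda}c_h\cos h\lambda\Big|\lesssim M^{-\rho}\lambda^{\rho-1}.
\]
So the cosine series converges uniformly away from zero, and its partial sums are $\mathcal O(\lambda^{\rho-1})$. Its sum therefore differs from $\pi f_K$ by a bounded function. Also, as $\lambda\to0$,
\[
\lambda^{1-\rho}\sum_{1\le h\le M/\lambda}c_h\cos h\lambda\to A\int_0^Mx^{-\rho}\cos x\,dx .
\]
Letting $M\to\infty$ gives (\ref{spec}) with the present $A$ and $\rho$. Hence $K(X_n)$ is LM$((1-\rho)/2)$, as asserted.
\qed

\end{document}
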